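# Precise Control under Sub-Poisson Noise from a Single Test Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** How little is needed to prove that a noisy controller can be precise? Lu, Feng, Amari and Waxman showed that, for noise of dispersion index $0<\alpha<1/2$, pulses of height $M$ reproduce a noiseless movement with error $O(M^{\alpha-1/2})$. We prove their theorem by putting one explicit test function into the Fokker–Planck equation that defines the pulsed system. The proof uses no stochastic calculus, no Grönwall lemma and no preliminary moment bound. It assumes a bounded control that reaches the target without noise, and time-integrable bounds on the Lipschitz constant of the drift and on the squared noise gain. This is less than the original argument needs, and the resulting constant is sharp. As in that argument, the mean meets the target asymptotically; an example shows that this cannot be required exactly.

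## 1. Introduction

A motor command carries noise that grows with its size. In the minimum-variance theory of Harris and Wolpert [1], this noise determines how a movement is planned. Suppose that a command of mean $\lambda$ has variance proportional to $|\lambda|^{2\alpha}$. If $\alpha<1/2$, the sub-Poisson case, a short strong pulse delivers a given impulse with less noise than a long weak one. This effect was used to control a neuron in [2] and an eye movement in [3], both with linear models.

Lu, Feng, Amari and Waxman [4] extended it to nonlinear systems of any dimension. Their main result, Theorem 2 of [4], says that a suitable Young measure on pulses of height $M$ brings the mean state to the target as $M\to\infty$, with standard deviation $O(M^{\alpha-1/2})$. They define the controlled system by a Fokker–Planck equation. For the proof they pass to a diffusion process, square its integral equation, and apply the Itô isometry, the Cauchy–Schwarz inequality and Grönwall's lemma.

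We know of no other published proof of this theorem, but shorter ones can be assembled from standard estimates. The usual method applies Itô's formula to the squared distance from the noiseless path and then uses Grönwall's lemma [5, Chapter 2]. The version closest to our calculation is that of Pham, Tabareau and Slotine for contracting systems [6, Lemma 1 and Corollary 1]. Time-dependent Lyapunov functions, as used by Kushner [7] and recently in [8], can replace Grönwall's lemma by a martingale argument. These methods all need a process with the given marginals, its stochastic calculus, and a justification for taking expectations. Lyapunov estimates for Fokker–Planck equations [9, Section 2], [10, Section 2] need no process, and rely on a concave cut-off together with Grönwall's lemma.

In this note we dispense with both the process and Grönwall's lemma. We exhibit a compactly supported function whose mean cannot decrease, for a reason that is visible after differentiating it. The theorem then follows from the definition of a solution and Fatou's lemma. The pulse control is taken from [4], and the squared distance, exponential weight and cut-off are the classical devices just described. Our contribution is to combine them so that no integral inequality remains to be solved. The same function also handles the arm model of [4], whose drift is not globally Lipschitz. The theorem and its complete proof are in Appendix A.

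## 2. Model and Weak Formulation

The state $x\in\mathbb R^n$ starts from a non-random point $x_0$ and, for $0\le t\le T+R$, obeys

$$dx=A(x,t,\lambda)\,dt+B(x,t,\lambda)\,dW_t, \tag{1}$$

where

$$A(x,t,\xi)=a(x,t)+b(x,t)\xi,\qquad B_{ij}(x,t,\xi)=\sigma_j\,b_{ij}(x,t)\,|\xi_j|^{\alpha}.$$

Here $a$ and $b$ are Borel functions, the $\sigma_j$ are positive constants, and the mean control signal $\lambda$ takes values in $\Omega=[-M,M]^m$. We use the Euclidean norm for vectors and the Frobenius norm for matrices. The task is to hold an output $\phi(x(t),t)$ near a target $z(t)$ during $[T,T+R]$. The *execution error* is $\int_T^{T+R}\operatorname{var}\phi(x(t),t)\,dt$, where the variance of a vector is the sum of the variances of its components.

A *Young measure* is a measurable family $\eta=\{\eta_t\}$ of probability measures on $\Omega$. As in [4], it acts by averaging the generator of (1). Including the time derivative, we write

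$$\mathcal Gf=\partial_tf+\int_\Omega\Big\{A\cdot\nabla f+\tfrac12\operatorname{tr}\big(B^{\top}\nabla^2f\,B\big)\Big\}\,\eta_t(d\xi). \tag{2}$$

The controlled system is the corresponding Fokker–Planck equation. A *solution* is a measurable family of probability laws $p_t$, with the coefficients of (2) integrable against $p_t(dx)\,dt$ on bounded sets, such that

$$\mathbf E f(x(t),t)=f(x_0,0)+\int_0^t\mathbf E\,\mathcal Gf(x(s),s)\,ds \tag{3}$$

for every $t$ and every test function $f$. The notation $\mathbf Eg(x(t))$ simply means $\int g\,dp_t$. A test function vanishes for $x$ outside a fixed ball, is $C^2$ in $x$, and is absolutely continuous in $t$ with $\|\partial_tf(\cdot,t)\|_{C^2}$ integrable.

This is the usual notion of weak solution. Indeed, suppose that (3) is known only for time-independent functions. Apply it to $f(\cdot,0)$ on $[0,t]$ and to $\partial_\tau f(\cdot,\tau)$ on $[\tau,t]$. Integrating the second identity over $\tau\in[0,t]$ and adding the first gives (3), by Fubini's theorem.

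Existence and uniqueness of the solution are assumed in [4]. Our estimates hold for every solution.

## 3. The Young Measure Control

A scalar example shows which control to choose. Take

$$dx=(x+\lambda)\,dt+|\lambda|^\alpha dW_t,\qquad x_0=0. \tag{4}$$

Under any Young measure the state is Gaussian, with

$$\mathbf Ex(t)=\int_0^te^{t-s}\!\int\xi\,\eta_s(d\xi)\,ds,\qquad \operatorname{var}x(t)=\int_0^te^{2(t-s)}\!\int|\xi|^{2\alpha}\eta_s(d\xi)\,ds.$$

For $0<\alpha<1/2$ and $|\xi|\le M$ we have $|\xi|^{2\alpha}\ge M^{2\alpha-1}|\xi|$, with equality exactly at $0$ and $\pm M$. These three values therefore produce a given displacement with the least noise. It also follows that every control satisfies

$$\operatorname{var}x(t)\ge M^{2\alpha-1}|\mathbf Ex(t)|. \tag{5}$$

For the general system, let $\hat u$ be a bounded measurable control that performs the task without noise. That is, there is an absolutely continuous $\hat x$ with

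$$\frac{d\hat x}{dt}=A(\hat x,t,\hat u),\qquad \hat x(0)=x_0,\qquad \phi(\hat x(t),t)=z(t)\ \text{ on }[T,T+R]. \tag{6}$$

Fix $U>0$ with $\sum_j|\hat u_j(t)|\le U$ for all $t$, and let $M\ge U$. The control $\hat\eta_t$ of [4] is the product of the measures

$$\hat\eta_{j,t}=\frac{|\hat u_j(t)|}{M}\,\delta_{M\operatorname{sign}\hat u_j(t)}+\Big(1-\frac{|\hat u_j(t)|}{M}\Big)\delta_0,\qquad j=1,\dots,m. \tag{7}$$

Boundedness of $\hat u$ is necessary for these to be probability measures. We use only two of their moments:

$$\int\xi_j\,\hat\eta_t(d\xi)=\hat u_j(t),\qquad \int|\xi_j|^{2\alpha}\,\hat\eta_t(d\xi)=M^{2\alpha-1}|\hat u_j(t)|. \tag{8}$$

## 4. Precise Control Performance

Assume that there is an integrable function $\kappa\ge0$ on $[0,T+R]$ such that, for all $x$, $t$ and $\xi$,

$$\|A(x,t,\hat u(t))-A(\hat x(t),t,\hat u(t))\|\le\kappa(t)\,\|x-\hat x(t)\|, \tag{H1}$$

$$\|B(x,t,\xi)\|^2\le\kappa(t)\sum_{j=1}^m|\xi_j|^{2\alpha}. \tag{H2}$$

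These are the inequalities assumed in [4], except that the first is now required only along the noiseless motion. Put $K(t)=\int_0^t\kappa(s)\,ds$. We prove in Appendix A that the control (7) gives

$$\mathbf E\|x(t)-\hat x(t)\|^2\le\frac U2\big(e^{2K(t)}-1\big)M^{2\alpha-1}. \tag{9}$$

Both the bias and the standard deviation of a Lipschitz output are thus $O(M^{\alpha-1/2})$. Equality holds in (9) for the system (4) with $\hat u\equiv U$ and $\kappa\equiv1$. By (5), no control that brings the mean of that system to a nonzero target has a better exponent.

The proof rests on the function

$$V(x,t)=e^{-2K(t)}\big(\|x-\hat x(t)\|^2+c\big),\qquad c=\tfrac12UM^{2\alpha-1}. \tag{10}$$

Differentiating the weight produces two negative terms. The term containing the squared distance offsets the drift, and the term containing $c$ offsets the noise. The mean of $V$ therefore never exceeds its initial value $c$, and this statement is exactly (9).

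Two points in the printed statement of [4, Theorem 2] need care. In both we follow its proof.

First, $\kappa$ is there called only positive and measurable, although the proof uses $\int\kappa^2<\infty$. With no integrability at all the statement is false (Example 1 in Appendix B). We use the weaker condition $\int\kappa<\infty$.

Second, the variance bound is written for a minimum over Young measures, and is proved by evaluating at $\hat\eta$. We prove it for $\hat\eta$, and hence for the infimum over any class containing $\hat\eta$. This control meets the target in the mean only asymptotically. If the minimum is restricted to controls whose mean is *exactly* on target, as the discussion after the theorem in [4] suggests, the bound can fail (Example 2).

## 5. Application and Example

The planar two-link arm studied in [4] has the form

$$N(\theta)\ddot\theta+C(\theta,\dot\theta)\dot\theta=\gamma_0Q,$$

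where $Q$ is the noisy torque, $N$ is smooth and positive definite, and $C$ is smooth. With $x=(\theta,\dot\theta)$ this is a system of the form (1) with smooth $a$ and $b$. Its drift is quadratic in the velocities, so a theorem that assumes a global Lipschitz bound does not apply directly.

Our test function has compact support, and so only uses the coefficients near $\hat x$. If (H1) and (H2) hold just for $\|x-\hat x(t)\|\le\rho$, the Corollary in Appendix A gives

$$\mathbf E\min\big\{\|x(t)-\hat x(t)\|^2,\rho^2\big\}\le2Ue^{2K(T+R)}M^{2\alpha-1}. \tag{11}$$

For the arm, smoothness gives these local hypotheses with $\rho=1$ and a constant $\kappa$. The hand position $\phi$ is bounded and Lipschitz, so $\|\phi(x)-\phi(x')\|\le L\min\{\|x-x'\|,1\}$ for some $L$. Thus, whenever a bounded torque performs the movement without noise, every solution under (7) satisfies

$$\int_T^{T+R}\mathbf E\|\phi(x(t))-z(t)\|^2dt=O(M^{2\alpha-1}).$$

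For $\alpha=1/4$ the root-mean-square error is $O(M^{-1/4})$, which matches the slope found numerically in [4].

## 6. Conclusions

Under (H1) and (H2), the precise control theorem of [4] reduces to the two moments (8) and the sign of $\mathcal GV$. The proof stays within the equation that defines the model. It also gives a sharp constant, replaces square integrability of $\kappa$ by integrability, and extends to locally Lipschitz systems with bounded Lipschitz outputs. The necessary condition for optimality in [4, Theorem 1] and the discussion there of $\alpha\ge1/2$ are separate matters, which we neither use nor reprove.

## Appendices

### Appendix A: Derivation of the estimates (9) and (11)

**Theorem.** *Let $0<\alpha<1/2$. Let $\hat u$ and $\hat x$ satisfy (6), with $\sum_j|\hat u_j|\le U$. Assume (H1) and (H2) with $\kappa$ integrable, and let $\phi$ be $C_1$-Lipschitz in $x$. Then, for $M\ge U$, every solution of (3) under the control (7) satisfies (9) on $[0,T+R]$. Consequently, as $M\to\infty$,*

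1. $\displaystyle\int_T^{T+R}\|\mathbf E\phi(x(t),t)-z(t)\|\,dt=O(M^{\alpha-1/2})$, *which tends to zero;*

2. $\displaystyle\Big(\int_T^{T+R}\operatorname{var}\phi(x(t),t)\,dt\Big)^{1/2}=O(M^{\alpha-1/2})$.

The choice $\phi(x,t)=x$, $z=\hat x$ gives the two conclusions of [4, Theorem 2].

*Proof.* Take $V$ and $c$ from (10), and write $y=x-\hat x(t)$. Since $A$ is affine in $\xi$, its average under $\hat\eta_t$ is $A(x,t,\hat u)$. Hence, for almost every $t$,

$$e^{2K}\mathcal GV=2\Big\{y\cdot\big[A(x,t,\hat u)-A(\hat x,t,\hat u)\big]-\kappa\|y\|^2\Big\}+\Big\{\int\|B\|^2d\hat\eta_t-2\kappa c\Big\}\le0.$$

The first brace is nonpositive by (H1), and the second by (H2) and (8).

For $r>0$ let $\chi(v)=(1-v/r)_+^4$, which is $C^3$, convex and nonincreasing. Then $\chi(V)$ is a test function: it vanishes for $\|y\|^2\ge re^{2K(T+R)}$, and its time derivative has $C^2$ norm at most a constant times $\kappa+\|d\hat x/dt\|$. By the chain rule,

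$$\mathcal G\chi(V)=\chi'(V)\,\mathcal GV+\tfrac12\chi''(V)\int\|B^\top\nabla V\|^2d\hat\eta_t\ \ge0. \tag{12}$$

Since $V(x_0,0)=c$, equation (3) gives $\mathbf E\chi(V(x(t),t))\ge\chi(c)\ge1-4c/r$. Equivalently,

$$\mathbf E\Big[\frac r4\big(1-\chi(V(x(t),t))\big)\Big]\le c. \tag{13}$$

The quantity in square brackets is nonnegative and tends to $V$ as $r\to\infty$. Fatou's lemma gives $\mathbf EV(x(t),t)\le c$, which is (9).

Finally, on $[T,T+R]$,

$$\|\mathbf E\phi-z\|^2+\operatorname{var}\phi=\mathbf E\|\phi-z\|^2\le C_1^2\,\mathbf E\|x(t)-\hat x(t)\|^2,$$

so (9) gives both conclusions. ∎

**Corollary.** *In the setting of the Theorem, suppose that (H1) and (H2) are known only for $\|x-\hat x(t)\|\le\rho$, where $\rho>0$. Then every solution under (7) satisfies (11).*

*Proof.* Fix $r=\rho^2e^{-2K(T+R)}$, so that $V/r\ge\|y\|^2/\rho^2$. Where $\|y\|>\rho$ we have $\chi'(V)=\chi''(V)=0$. Thus (12) still holds for all $x$, and (13) follows. Moreover,

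$$1-\chi(V)\ge\min\{V/r,1\}\ge\rho^{-2}\min\{\|y\|^2,\rho^2\}.$$

So the left side of (11) is at most $4c\rho^2/r=2Ue^{2K(T+R)}M^{2\alpha-1}$. ∎

### Appendix B: Two examples on the form of the statement

These examples justify the reading adopted in Section 4 and play no part in the proof. Like [4, Theorem 2], they are set on the whole of $\mathbb R^n$.

In both, $m=1$, $\sigma_1=1$, $T=2$, $\phi(x,t)=x$, $z=0$ and $\hat u\equiv1$. On $[0,1)$ the first coordinate obeys

$$dx_1=\lambda\,dt+|\lambda|^\alpha dW_t,\qquad x_1(0)=-1.$$

We take $b=0$ for $t\ge1$ and $a=0$ for $t\ge2$. Thus $\hat x_1(1)=0$. Under any Young measure $x_1(1)$ is Gaussian, and its variance $v$ is positive whenever its mean is zero.

**Example 1 (measurability of $\kappa$ is not enough).** Let $n=1$ and $a(x,t)=\sin x/(2-t)$ on $[1,2)$. Then $\hat x=0$ for $t\ge1$. The inequalities of [4] hold with $\kappa=1/(2-t)$ on $[1,2)$ and $\kappa=1$ elsewhere.

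As $t\uparrow2$, the flow carries every point outside $2\pi\mathbb Z$ to an odd multiple of $\pi$. Under (7) the law of $x(1)$ is a centred nondegenerate Gaussian, and the flow preserves its symmetry. Hence $\operatorname{var}x(t)\ge\pi^2$ for all $t\ge2$ and all $M\ge1$.

**Example 2 (the mean cannot be required to be exact).** Let $n=2$, with $x_2=0$ on $[0,1]$. On $[1,2)$ let $x_1$ be constant and let $dx_2/dt=g(x_1)$, where

$$g(s)=\cos2s-(1+e^{-1})\cos(\sqrt2\,s)+e^{-1}.$$

Since $g(0)=0$ and $|g'|\le4$, the noiseless system reaches the target and all the hypotheses hold with $\kappa\equiv4$.

Suppose that a Young measure gives $\mathbf Ex(2)=0$. Then $x_1(1)$ is a centred Gaussian with $v>0$, and

$$0=\mathbf Eg(x_1(1))=(e^{-v}-1)(e^{-v}-e^{-1}).$$

This forces $v=1$. Such controls exist for every $M\ge1$, since $\lambda\equiv1$ is one. Each of them has execution error at least $R$, however large $M$ is.
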